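\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Certified by Noise: The Sharp Robustness Radius of DR-PETS\\ With Finitely Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DR-PETS plans against model error by subtracting a gradient norm from the predicted return. This penalty comes from a linearization, and with the exact gradient the objective need not be a lower bound on the worst-case return at any radius. We show that estimating the gradient from $Q$ particles changes this. For Gaussian models with perturbed means, the mean-square particle objective is a valid lower bound for all dynamics and rewards, up to a critical perturbation size. This size is positive exactly when the state dimension $n$ is at least three. Over $H$ transitions it has order $Q^{-1}H^{-\kappa_n}$, where $\kappa_3=5/4$, $\kappa_4=\sqrt3/2$, and $\kappa_n=\frac12+\frac18\big(\sqrt{(n-2)^2+8}-(n-2)\big)$ for $n\ge5$. When different steps are perturbed through separate parameters and $n\ge4$, we obtain an explicit radius that does not depend on the horizon. The proof also determines the smallest possible noise-to-signal ratio of the reward-to-go gradient estimator, up to constants.
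\end{abstract}

\section{INTRODUCTION}
A planner that uses a learned model should know how much return it can lose if the model is wrong. We call a planning objective a \emph{certificate} if it never exceeds the worst-case return over the ambiguity set.

The PETS algorithm \cite{chua} plans by propagating particles through an ensemble of Gaussian models. Jesawada, Acernese, Russo and Del Vecchio \cite{drpets} place a Wasserstein ball around the ensemble and assume that the return is approximately linear on it. The resulting algorithm, DR-PETS, subtracts from the predicted return the root mean square of the members' gradient norms. Each gradient is written in score-function form, and expectations are evaluated with $Q$ particles.

Two errors separate this objective from the worst-case return. Linearization discards a remainder, which can make the objective optimistic. Sampling inflates the squared gradient norm, which makes it pessimistic. We ask when the second error pays for the first, for every model and every reward. We find that it does so on a ball whose radius shrinks as $1/Q$, provided that the state has at least three coordinates.

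\subsubsection*{Related work}
Gradient penalties describe Wasserstein robustness to first order, with remainders controlled by regularity of the loss \cite{gao,bartl}. For Markov decision processes, \cite{derman} and \cite{neufeld} bound the gap between nominal and robust values through global constants of the problem. Our bounds use only moments of nominal rollouts. Variance penalties correspond to divergence balls \cite{lam,duchi}. The Cauchy--Schwarz argument behind that correspondence is the starting point of Theorem~\ref{thm:exact}.

It is well known that a small-batch squared gradient norm contains a variance term. Its benefits have been studied in supervised learning, under the name $m$-sharpness among others \cite{foret,novack,tan}. Those works concern generalization rather than domination of the Taylor remainder. The variance of score-function estimators is bounded for linear-quadratic problems in \cite{preiss}. Han and Yang \cite{han} compute noise-to-signal ratios for linear and polynomial systems and give variance upper bounds for general ones. We need lower bounds that hold for all dynamics and rewards, and we know of no earlier bound of this kind with the sharp dependence on the horizon.

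We borrow three classical tools: Burkholder's method of proving martingale inequalities with a special function \cite{burkholder}, Kaczmarz's projection iteration \cite{kaczmarz}, and Stein's identity \cite{stein}. As in Stein's phenomenon, dimension three enters through the local integrability of $|x|^{-2}$.

\subsubsection*{Contributions}
We prove:
(i) two inequalities that bound the gradient and the linearization error by the standard deviation of the gradient estimator (Theorem~\ref{thm:upper});
(ii) that both have the optimal order in the horizon (Theorem~\ref{thm:lower});
(iii) matching upper and lower bounds on the radius certified by DR-PETS (Theorem~\ref{thm:main});
(iv) a closed-form radius when the steps have separate parameters (Theorem~\ref{thm:exact}).
No smoothness of the dynamics or of the reward is assumed.

\section{Preliminaries and problem setup}
We write $|\cdot|$ for Euclidean, Hilbert and Hilbert--Schmidt norms, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\E[X;A]$ for $\E[X\mathbf 1_A]$. The positive constants $c,C$ depend only on the state dimension $n$ and may change between lines.

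\subsection{Gaussian ensembles and their perturbations}
Fix $x_0\in\R^n$, a plan $u_0,\dots,u_H$ with $H\ge1$, a discount $\gamma\in(0,1]$ and a bounded measurable reward $r$. An ensemble member has a measurable mean $m$ and a measurable positive definite covariance $\Sigma$. The norm on model perturbations is left open in \cite{drpets}. We perturb the mean, in units of the predicted noise:
\begin{equation}\label{eq:model}
x_k=m(x_{k-1},u_{k-1})+\Sigma^{1/2}(x_{k-1},u_{k-1})\,(\xi_k+\Theta\phi_k),\qquad \phi_k=\phi(x_{k-1},u_{k-1}).
\end{equation}
The $\xi_k$ are independent standard Gaussian vectors. The measurable feature map $\phi$ takes values in a separable Hilbert space and may also depend on $k$. The perturbation $\Theta$ is a linear map from that space to $\R^n$ with $|\Theta|<\infty$.

\begin{assumption}\label{as:unit}
The features are normalized: $|\phi|\equiv1$.
\end{assumption}

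This covers a perturbed output bias ($\phi\equiv1$), a last layer acting on normalized activations, and perturbations in the Hilbert space of a Gaussian or Mat\'ern kernel.

Expectations over trajectories refer to the nominal model $\Theta=0$, and $\E_k$ conditions on $\xi_1,\dots,\xi_k$. Put
\[
r_k=\gamma^kr(x_k,u_k),\quad v_k=\Theta\phi_k,\quad \eta_k=\xi_k\otimes\phi_k,\quad S_k=\sum_{j\le k}\eta_j,\quad t_k=|S_k|^2 .
\]
Here $\eta_k$ is the score of transition $k$. Given the past, it is a standard Gaussian vector in an $n$-dimensional subspace. Omitting the constant reward at time $0$, the return of the perturbed model is
\begin{equation}\label{eq:J}
\J(\Theta)=\sum_{k=1}^H\E[r_kL_k],\qquad L_k=\exp\Big(\ip{\Theta}{S_k}-\tfrac12\sum_{j\le k}|v_j|^2\Big).
\end{equation}

\subsection{The particle objective}
Let $W_k=\sum_{i\ge k}r_i$ be the reward-to-go. One particle estimates $g=\nabla\J(0)$ by
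\[
G=\sum_{k=1}^HW_k\eta_k=\sum_{k=1}^Hr_kS_k,\qquad \E G=g,\qquad \sigma^2:=\E|G-g|^2 .
\]
The average $\hat g$ of $Q$ independent copies has $\Pi_Q^2:=\E|\hat g|^2=|g|^2+\sigma^2/Q$. For members $b=1,\dots,B$ and a radius $\epsilon>0$, the \emph{mean-square DR-PETS objective} is
\begin{equation}\label{eq:obj}
\bar\J_Q=\frac1B\sum_b\J_b(0)-\epsilon\Big(\frac1B\sum_b\Pi_{Q,b}^2\Big)^{1/2}.
\end{equation}

\begin{Remark}
The planner obtains \eqref{eq:obj} as an almost sure limit by averaging its sampled returns $\hat\J_b$ and squared norms $|\hat g_b|^2$ over independent batches of size $Q$. Also, the objective computed from one batch is the supremum over $\lambda>0$ of
$\frac1B\sum_b\big(\hat\J_b-|\hat g_b|^2/(4\lambda)\big)-\lambda\epsilon^2$,
and for each fixed $\lambda$ this expression has mean at most $\bar\J_Q$. We make no claim about a single realization, which can miss a rare event.
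\end{Remark}

\subsection{Problem statement}
The adversary chooses random perturbations $\Theta_1,\dots,\Theta_B$ with $\frac1B\sum_b\E|\Theta_b|^2\le\epsilon^2$ and $|\Theta_b|\le\rho$. We denote this set by $\Omega_{\epsilon,\rho}$. It is the $2$-Wasserstein ball around the ensemble for the transport cost $|\Theta|$, with no mass moved farther than $\rho$.

\begin{Problem}\label{prob}
Find the supremum $\rho^*(n,Q,H)$ of all $\rho\ge0$ such that
\begin{equation}\label{eq:cert}
\bar\J_Q\le\inf_{\Omega_{\epsilon,\rho}}\frac1B\sum_b\E\,\J_b(\Theta_b)
\end{equation}
for every $\epsilon>0$, every ensemble satisfying Assumption~\ref{as:unit}, every reward and every plan.
\end{Problem}

This property is equivalent to the following inequality for every single model:
\begin{equation}\label{eq:point}
\J(0)-\J(\Theta)\le|\Theta|\,\Pi_Q\qquad\text{whenever }|\Theta|\le\rho .
\end{equation}
Indeed, \eqref{eq:point} gives \eqref{eq:cert} by Cauchy--Schwarz. For the converse, take $B=1$ and $\epsilon=|\Theta|$.

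\section{Main results}
Let $n\ge3$; smaller dimensions are treated in the Appendix. Define
\[
\beta=\frac{\sqrt{(n-2)^2+8}-(n-2)}4,\qquad
\zeta=\max\Big\{\frac12,\frac{6-n+2\beta}4\Big\},\qquad
\kappa_n=\zeta+\frac\beta2 .
\]
Thus $2\beta^2+(n-2)\beta=1$ and $0<\beta\le\frac12$, with $\beta=\frac12$ only for $n=3$. Moreover $\zeta=\frac12$ exactly when $n\ge5$.

The difficulty is that later rewards can cancel the noise contributed to $G$ by earlier ones. We must find out how fast this can happen. We begin with some Gaussian estimates. In the next two lemmas, $\eta$ is a standard Gaussian vector in an $n$-dimensional subspace $\V$, $S$ is a fixed vector, and $t=|S|^2$. We write $\iota(S)=S/|S|^2$.

\begin{lem}\label{lem:gauss}
For $k\ge1$ and $y>0$,
\begin{equation}\label{eq:tails}
\E e^{t_k/(4k)}\le C,\qquad \E[t_k^{-1};t_k\le y]\le Cy^{-1}(y/k)^{n/2}.
\end{equation}
For $S\ne0$ and any centered real random variable $\omega$,
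\begin{equation}\label{eq:inv}
|\E\iota(S+\eta)-\iota(S)|\le\frac{C}{\sqrt t\,(1+t)},\qquad
|\E[\omega\,\iota(S+\eta)]|\le\frac{C\|\omega\|_2}{1+t}.
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda>-1$ and $\lambda'=\lambda/(1+\lambda)\le\lambda$. If $w$ is the projection of $S$ on $\V$, then
\[
\E e^{-\lambda|S+\eta|^2/2}=(1+\lambda)^{-n/2}e^{-\lambda'|w|^2/2-\lambda(t-|w|^2)/2}\le(1+\lambda)^{-n/2}e^{-\lambda't/2}.
\]
By induction, $\E e^{-\lambda t_k/2}\le(1+\lambda k)^{-n/2}$ for $\lambda>-1/k$. The choice $\lambda=-1/(2k)$ gives the first bound in \eqref{eq:tails}. The choice $\lambda=1/y$ gives $\Prob(t_k\le y)\le C(y/k)^{n/2}$. Summing over dyadic intervals gives the second bound, since $n>2$.

Next put $t'=|S+\eta|^2$. We have
\begin{equation}\label{eq:neg}
\E\big[(1+|\eta|^2)/t'\big]\le C/(1+t).
\end{equation}
To see this, note that $t'\ge|w+\eta|^2$ and $\sup_w\int_{\R^n}e^{-|z|^2/4}|w+z|^{-2}dz<\infty$. This settles $t\le1$. For $t\ge1$, we have $t'\ge t/4$ where $|\eta|\le\sqrt t/2$. Elsewhere, the Gaussian density times $1+|\eta|^2$ is at most $Ct^{-1}e^{-|\eta|^2/4}$.

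For $t\le1$, \eqref{eq:inv} follows from $\|\iota(S+\eta)\|_2\le C$. For $t\ge1$, put $d=\iota(S+\eta)-\iota(S)$. Since $|d|^2=|\eta|^2/(tt')$, \eqref{eq:neg} gives $\|d\|_2\le C/t$, and hence the second bound. For the first, take expectations in
$td=\eta-(t'-t)\iota(S)-(t'-t)d$,
using $\E[t'-t]=n$ and $\|t'-t\|_2\le C\sqrt t$.
\end{proof}

A reward at time $k$ changes the estimator by a multiple of $S_k$. It therefore leaves unchanged the area spanned by the estimator and $S_k$. The next lemma finds the weight that makes the squared area grow.

\begin{lem}\label{lem:step}
Let $1\le R\le K\le\infty$ with $R$ finite, and let $e$ be a unit vector. Define
\[
\psi(t)=(R+t)^{\beta-1}(1+t/K)^{-\beta},\qquad F_e(S)=\big(|S|^2-\ip eS^2\big)\psi(|S|^2).
\]
Then
\begin{equation}\label{eq:sub}
\E F_e(S+\eta)\ge\Big(1-\frac{n+4}K\Big)F_e(S)+(cR-C)\frac{\psi(t)}{R+t}.
\end{equation}
If $R=1$, $K=\infty$, $e,S\in\V$ and $e\perp S$, then also
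\begin{equation}\label{eq:super}
\E F_e(S+\eta)\le F_e(S)+C/(1+t).
\end{equation}
\end{lem}

\begin{proof}
By the product rule, the fourth derivative of $F_e$ has norm at most $C\psi(t)/(R+t)$. Moving $S$ by at most $|\eta|$ changes $R+t$ and $1+t/K$ by factors of at most $2(1+|\eta|^2)$. Taylor's formula and the symmetry of $\eta$ give
\begin{equation}\label{eq:taylor}
\big|\E F_e(S+\eta)-F_e(S)-\tfrac12\Delta_\V F_e(S)\big|\le C\psi(t)/(R+t),
\end{equation}
where $\Delta_\V$ is the Laplacian along $\V$.

Put $a=\ip eS$ and $\mu=t-a^2$. Differentiation gives $\frac12\Delta_\V F_e=n(\psi+\mu\psi')-\operatorname{tr}_\V\mathcal Q$, with the quadratic form
\[
\mathcal Q(z)=\psi\Big(\ip ez+\frac{2a\psi'}\psi\ip Sz\Big)^2+\Big(-\frac{4a^2\psi'^2}\psi-4\psi'-2\mu\psi''\Big)\ip Sz^2 .
\]
The last coefficient is affine in $a^2\in[0,t]$. Its endpoint values are $-2(t\psi)''$ and $-4\psi'(t\psi)'/\psi$. Both are nonnegative, because $\psi$ decreases and
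\[
t\psi(t)=\Big(\frac t{R+t}\Big)^{1-\beta}\Big(\frac t{1+t/K}\Big)^\beta
\]
is a geometric mean of increasing concave functions. Hence $\mathcal Q\ge0$, and
$\operatorname{tr}_\V\mathcal Q\le\operatorname{tr}\mathcal Q=\psi-4\mu\psi'-2\mu t\psi''$. We obtain
\begin{equation}\label{eq:lap}
\tfrac12\Delta_\V F_e\ge(n-1)\psi+\mu\big[(n+4)\psi'+2t\psi''\big],
\end{equation}
with equality if $e,S\in\V$.

Let $\nu=t/(R+t)$ and $p(\nu)=(1-\beta)[(n+4)\nu-2(2-\beta)\nu^2]$. The equation for $\beta$ says that $p(1)=n-1$. On $[0,1]$ we have
\[
0<(1-\beta)(n-4+4\beta)\le p'\le n+4 .
\]
Write $\psi=\psi_1\psi_2$ with $\psi_1=(R+t)^{\beta-1}$. Then
\[
t[(n+4)\psi_1'+2t\psi_1'']=-p(\nu)\psi_1,\qquad \psi'\ge\psi_1'\psi_2-\psi/K,\qquad \psi''\ge\psi_1''\psi_2 .
\]
Since $\mu\le t$, the right side of \eqref{eq:lap} is at least $(p(1)-p(\nu))\psi-(n+4)F_e/K$. With $1-\nu=R/(R+t)$ and \eqref{eq:taylor}, this proves \eqref{eq:sub}. Under the extra conditions, $\frac12\Delta_\V F_e=(p(1)-p(\nu))\psi$ and $\psi\le1$, which proves \eqref{eq:super}.
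\end{proof}

It is convenient to allow rewards that depend on the past. Call an adapted sequence $r_1,\dots,r_H$ \emph{admissible} if each $r_kS_k$ is square integrable. By \eqref{eq:tails} and $L_k\le e^{|\Theta|\sqrt{t_k}}$, the variable $L_k/\sqrt{t_k}$ is square integrable. Thus $\J(\Theta)$, $g$ and $\sigma$ are well defined and continuous in the norm $\sum_k\|r_kS_k\|_2$.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{as:unit}, every admissible reward sequence satisfies
\begin{align}
|g|&\le CH^{\beta/2}\sigma,\label{eq:snr}\\
|\J(\Theta)-\J(0)-\ip g\Theta|&\le CH^\zeta|\Theta|^2\sigma\qquad\text{for }|\Theta|\le H^{-1/2}.\label{eq:rem}
\end{align}
\end{thm}

\begin{proof}
Let $G_k=-g+\sum_{j\le k}r_jS_j$, so that $\E|G_H|^2=\sigma^2$.

\emph{Step 1: a Hardy-type inequality.} We claim that, for every $R\ge1$,
\begin{equation}\label{eq:hardy}
\sum_{k=0}^{H-1}\E\big[|G_k|^2;t_k\le2R\big]\le CR\,(1+H/R)^\beta\sigma^2 .
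\end{equation}
By monotonicity of the left side, we may assume that $R$ exceeds a constant so large that the last coefficient in \eqref{eq:sub} is at least $cR/2$. Take $K=R+2(n+4)H$ and set
\[
\Phi_k=\big(|G_k|^2t_k-\ip{G_k}{S_k}^2\big)\psi(t_k),\qquad 0\le\Phi_k\le K^\beta|G_k|^2 .
\]
Since $G_{k+1}-G_k$ is parallel to $S_{k+1}$, we have $\Phi_{k+1}=|G_k|^2F_e(S_{k+1})$, where $e$ is the direction of $G_k$ (arbitrary if $G_k=0$). By \eqref{eq:sub},
\[
\E_k\Phi_{k+1}\ge\Big(1-\frac{n+4}K\Big)\Phi_k+c|G_k|^2\frac{R\psi(t_k)}{R+t_k}.
\]
Now $(1-(n+4)/K)^H\ge\frac12$, and $R\psi(t)/(R+t)\ge cR^{\beta-1}$ for $t\le2R$. Iterating and using $\E\Phi_H\le K^\beta\sigma^2$ proves \eqref{eq:hardy}. Its term $k=0$, with $R=1$, gives \eqref{eq:snr}.

\emph{Step 2: summation by parts.} Put $\delta=|\Theta|\le H^{-1/2}$. The process $N_k=L_k-1-\ip\Theta{S_k}$ is a martingale. Let $A_0=0$, $A_k=N_k\iota(S_k)$ and $D_k=\E_kA_{k+1}-A_k$. Since $r_kN_k=\ip{G_k-G_{k-1}}{A_k}$,
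\begin{equation}\label{eq:parts}
\J(\Theta)-\J(0)-\ip g\Theta=\sum_{k=1}^H\E[r_kN_k]=\E\ip{G_H}{A_H}-\sum_{k=0}^{H-1}\E\ip{G_k}{D_k}.
\end{equation}
We have $|\ip\Theta{S_k}|\le\delta\sqrt{t_k}$ and $\sum_{j\le k}|v_j|^2\le k\delta^2\le1$. Therefore
\[
|N_k|\le\tfrac12\delta^2(k+t_k)e^{\delta\sqrt{t_k}},\qquad |L_k-1|\le\delta(\sqrt k+\sqrt{t_k})e^{\delta\sqrt{t_k}} .
\]
With $y=|v_{k+1}|^2\le\delta^2$, it follows that for $k\ge1$
\[
\E_k(N_{k+1}-N_k)^2=(L_k-1)^2y+L_k^2(e^y-1-y)\le C\delta^4(k+t_k)e^{2\delta\sqrt{t_k}} .
\]
Apply \eqref{eq:inv} to
\[
D_k=N_k\big(\E_k\iota(S_{k+1})-\iota(S_k)\big)+\E_k\big[(N_{k+1}-N_k)\iota(S_{k+1})\big].
\]
Using $\delta\le k^{-1/2}$ and $(1+x)^2e^{2\sqrt x}\le Ce^{x/4}$, we get for $k\ge1$
\begin{equation}\label{eq:AD}
|A_k|^2\le C\delta^4k^2\frac{e^{t_k/(4k)}}{t_k},\qquad |D_k|^2\le C\delta^4k^2\frac{e^{t_k/(4k)}}{t_k(1+t_k)^2}.
\end{equation}
By \eqref{eq:tails}, $\E|A_k|^2\le C\delta^4k$. So the first term on the right of \eqref{eq:parts} is at most $C\delta^2\sqrt H\sigma$ in absolute value. The same holds for the term $k=0$, by \eqref{eq:snr} and $|D_0|=|\E A_1|\le C\delta^2$.

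\emph{Step 3: dyadic shells.} For $R=1,2,4,\dots$ let $I_{k,R}=\{R\le1+t_k<2R\}$. From \eqref{eq:tails} and \eqref{eq:AD}, treating $R\le k$ and $R>k$ separately,
\[
\E[|D_k|^2;I_{k,R}]\le C\delta^4k^2R^{-3}\min\{1,(R/k)^{n/2}\}.
\]
For any $0\le q\le\min\{n,5\}/2$, the sum of these bounds over $1\le k<H$ is at most $C\delta^4(H/R)^{3-q}$. By Cauchy--Schwarz and \eqref{eq:hardy}, shell $R$ contributes to \eqref{eq:parts} at most
\[
C\delta^2\sigma\sqrt H\,\big[(1+H/R)^\beta(H/R)^{2-q}\big]^{1/2}.
\]
For $R>H$ take $q=0$. These shells sum to at most $C\delta^2\sigma\sqrt H$. For $R\le H$ take $q=\min\{n,5\}/2$. If $n\ge5$, then $2+\beta-q<0$ and the sum obeys the same bound. If $n\le4$, then $2+\beta-q>0$ and the sum is at most $C\delta^2\sigma H^{(3+\beta-n/2)/2}=C\delta^2\sigma H^\zeta$.
\end{proof}

Both inequalities are attained already for a perturbed output bias. In particular, the smallest possible noise-to-signal ratio $\sigma^2/|g|^2$ has order $H^{-\beta}$.

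\begin{thm}\label{thm:lower}
Let $\phi\equiv1$. For every $H$ there are admissible sequences $r^{\rm a}$ and $r^{\rm b}$, given as functions of the noises, such that:
\begin{enumerate}
\item[(a)] $r^{\rm a}$ has $|g|=1$ and $\sigma\le CH^{-\beta/2}$;
\item[(b)] $r^{\rm b}$ has $g=0$, $\sigma\le1$, and $\J(0)-\J(\Theta)\ge cH^\zeta|\Theta|^2$ for all $|\Theta|\le H^{-1/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
Now $S_k$ is a Gaussian random walk in $\R^n$.

\emph{Step 1: rewards that cancel noise.} For this step, start the walk at any $S_0$ with $|S_0|\le1$. Given $|Y_0|\le1$, run the Kaczmarz iteration
\begin{equation}\label{eq:kacz}
r_k=-\ip{Y_{k-1}}{S_k}/t_k,\qquad Y_k=Y_{k-1}+r_kS_k .
\end{equation}
Then $|Y_k|$ is nonincreasing, $|r_kS_k|\le1$, and $Y_k\perp S_k$ for $k\ge1$. We claim that
\begin{equation}\label{eq:decay}
a_k:=\E|Y_k|^2\le Ck^{-\beta}.
\end{equation}
Let $\Phi_k=|Y_k|^2t_k(1+t_k)^{\beta-1}$. For $k\ge1$, \eqref{eq:super} gives $\E_k\Phi_{k+1}\le\Phi_k+C|Y_k|^2/(1+t_k)$. Since $t_{k+1}\le(1+t_k)(1+|\xi_{k+1}|^2)$, we also have
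\[
|Y_k|^2-\E_k|Y_{k+1}|^2=\E_k\frac{\ip{Y_k}{\xi_{k+1}}^2}{t_{k+1}}\ge\frac{c|Y_k|^2}{1+t_k}.
\]
So $\Phi_k+C|Y_k|^2$, $k\ge1$, is a supermartingale for large $C$. As $\E\Phi_1\le C$ and $|Y_k|^2t_k^\beta\le\Phi_k+1$, we get $\E[|Y_k|^2t_k^\beta]\le C$.

Choose $c_1>0$ so small that the conditional probability of $t_{2k}\le c_1k$ at time $k$ is always at most $\frac12$. This is possible because $S_{2k}-S_k$ has density at most $k^{-n/2}$. Splitting on this event gives $a_{2k}\le Ck^{-\beta}+a_k/2$. Since $2^{\beta-1}<1$, \eqref{eq:decay} follows for powers of two, and then for all $k$ by monotonicity.

For (a), take $S_0=0$ and $|Y_0|=1$. Then $G=Y_H-Y_0$, so $\sigma^2\le a_H$ and $|g|\ge1-\sqrt{a_1}=1-\sqrt{1-1/n}$. Divide the rewards by $|g|$.

\emph{Step 2: part (b) for $n\ge5$ or bounded $H$.} Put $\delta=|\Theta|$. Use the single reward $r_H=\mathbf 1\{t_H\le H/2\}$. Then $g=0$, $\sigma^2\le H$ and $\J(0)\ge c$. By symmetry and $\cosh x\le e^{x^2/2}$,
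\[
\J(\Theta)=e^{-H\delta^2/2}\,\E[r_H\cosh\ip\Theta{S_H}]\le e^{-H\delta^2/4}\J(0).
\]
The loss is at least $cH\delta^2$. Divide the reward by $\sqrt H$.

\emph{Step 3: part (b) for $n\in\{3,4\}$ and large $H$.} Let $\tau$ be the first $k\in[H/4,H/2]$ with $t_k\le1$, and let $\tau=\infty$ if there is none. The expected number of such $k$ is at least $cH^{1-n/2}$. Given that one occurs, it is at most $1+C\sum_{j\ge1}j^{-n/2}\le C$. Hence
\[
\pi:=\Prob(\tau<\infty)\ge cH^{1-n/2}.
\]
Pay nothing before $\tau$, pay $r_\tau=1$, and then follow \eqref{eq:kacz} from $Y_\tau=S_\tau$. Thus $G=Y_H\mathbf 1\{\tau<\infty\}$, and $\sigma^2\le C\pi H^{-\beta}$ by \eqref{eq:decay}.

These rewards are unchanged when one orthogonal map is applied to all the noises. So $g=0$, and in \eqref{eq:J} we may replace $L_k$ by its average over the direction of $\Theta$. That average is a martingale of the form
\[
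\bar L_k=e^{-k\delta^2/2}\chi(t_k),\qquad 1\le\chi(t)\le\cosh(\delta\sqrt t).
\]
For $k\ge\tau+2$ we have $Y_{k-1}\perp S_{k-1}$. Reflecting $\xi_k$ in the hyperplane $Y_{k-1}^\perp$ then preserves $t_k$ and changes the sign of $r_k$. These rewards contribute nothing, and so
\[
\J(\Theta)-\J(0)=\E\big[(1+r_{\tau+1})(\bar L_{\tau+1}-1);\tau<\infty\big].
\]
Here $1+r_{\tau+1}=\ip{\xi_{\tau+1}}{\iota(S_{\tau+1})}$. By Stein's identity (Gaussian integration by parts) and Jensen's inequality, its conditional mean at time $\tau$ is
$(n-2)\E_\tau[1/t_{\tau+1}]\ge(n-2)/(n+1)$.
Its conditional $L^2$ norm is at most $C$ by \eqref{eq:neg}, and that of $\chi(t_{\tau+1})-1$ is at most $C\delta^2$. Therefore
\[
\J(0)-\J(\Theta)\ge\pi\Big[\frac{n-2}{n+1}\big(1-e^{-H\delta^2/8}\big)-C\delta^2\Big]\ge c\pi H\delta^2
\]
once $H$ exceeds a constant. Divide the rewards by $(C\pi H^{-\beta})^{1/2}$. The loss becomes at least $c\sqrt\pi H^{1+\beta/2}\delta^2\ge cH^\zeta\delta^2$.
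\end{proof}

We can now solve Problem~\ref{prob} up to constants.

\begin{thm}\label{thm:main}
For every $n\ge3$ and all integers $Q,H\ge1$,
\[
\frac{c}{QH^{\kappa_n}}\le\rho^*(n,Q,H)\le\frac{C}{QH^{\kappa_n}} .
\]
\end{thm}

\begin{proof}
\emph{Certification.} Let $\delta=|\Theta|\le H^{-1/2}$. If $\sigma=0$, the loss is zero by Theorem~\ref{thm:upper}. Otherwise \eqref{eq:snr} gives
\begin{equation}\label{eq:margin}
\Pi_Q-|g|=\frac{\sigma^2}{Q(\Pi_Q+|g|)}\ge\frac{c\,\sigma}{QH^{\beta/2}} .
\end{equation}
By \eqref{eq:rem}, $\J(0)-\J(\Theta)\le\delta(|g|+CH^\zeta\delta\sigma)$. Hence \eqref{eq:point} holds for $\delta\le c/(QH^{\kappa_n})$.

\emph{Failure.} Let $\phi\equiv1$ and use the rewards $r^{\rm a}+C_1H^{-\beta/2}r^{\rm b}$, for which $|g|=1$. Take $\Theta=-\delta g$. Apply \eqref{eq:rem} to $r^{\rm a}$ and Theorem~\ref{thm:lower}(b) to $r^{\rm b}$. For a large constant $C_1$ and all $\delta\le H^{-1/2}$,
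\[
\J(0)-\J(\Theta)\ge\delta+H^{\zeta-\beta/2}\delta^2,\qquad \Pi_Q\le1+\frac{\sigma^2}{2Q}\le1+\frac{C_2}{QH^\beta}.
\]
So \eqref{eq:point} fails strictly at $\delta=2C_2/(QH^{\kappa_n})$, provided this is at most $H^{-1/2}$. Since $\kappa_n>\frac12$, only finitely many pairs $(Q,H)$ are left. For these it suffices that $\rho^*<\infty$, which is shown in the Appendix.

\emph{Realization by a model.} It remains to turn these rewards into bounded functions of the current state. By density and continuity, the strict failure persists for rewards $r_k$ that are bounded continuous functions of $(\xi_1,\dots,\xi_k)$. For $\Lambda\ge1$, consider
\[
x_0=0,\qquad x_k=\Lambda\lfloor\Lambda x_{k-1}\rfloor+\xi_k,
\]
with the floor taken coordinatewise. Decode $x_k$ as follows. Set $y_k=x_k$. For $j=k,\dots,1$, let $z_j$ be a point of $\Lambda\mathbb Z^n$ nearest to $y_j$, and put $\hat\xi_j=y_j-z_j$ and $y_{j-1}=z_j/\Lambda^2$. If $\max_j|\xi_j|_\infty<\Lambda/2-1$, backward induction gives
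\[
|y_j-x_j|_\infty\le1/\Lambda,\qquad z_j=\Lambda\lfloor\Lambda x_{j-1}\rfloor,\qquad |\hat\xi_j-\xi_j|_\infty\le1/\Lambda .
\]
Take distinct actions and define $r(x_k,u_k)=\gamma^{-k}r_k(\hat\xi_1,\dots,\hat\xi_k)$. By dominated convergence, \eqref{eq:point} fails for large $\Lambda$.
\end{proof}

\begin{Remark}
For small $\epsilon$ the cap $\rho$ can be relaxed. Inequality \eqref{eq:cert} holds whenever $\rho\le H^{-1/2}$ and $\sqrt B\,\epsilon\le c/(QH^{\kappa_n})$. Indeed, put $\epsilon_b^2=\E|\Theta_b|^2\le B\epsilon^2$. By \eqref{eq:rem} and \eqref{eq:margin}, the expected loss of member $b$ is at most $\epsilon_b|g_b|+CH^\zeta\epsilon_b^2\sigma_b\le\epsilon_b\Pi_{Q,b}$.
\end{Remark}

\begin{Remark}
The certificate survives bounded adapted baselines $b_0,\dots,b_{H-1}$. Replacing $W_k$ by $W_k-b_{k-1}$ amounts to adding $b_k-b_{k-1}$ to $r_k$, with $b_H=0$. This keeps the rewards admissible and shifts $\J$ by a constant.
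\end{Remark}

The loss in the horizon comes from sharing parameters between steps. Say that the steps have \emph{separate parameters} if $\phi_1,\dots,\phi_H$ take values in fixed, mutually orthogonal subspaces. This describes an adversary that perturbs each step separately under one total budget. The next result also covers the \emph{value-function estimator} $G=\sum_kV_k\eta_k$, where $V_k=\E_kW_k$. It keeps the inner expectation in the formula of \cite[Thm.~III.2]{drpets} and has the same mean $g$.

\begin{thm}\label{thm:exact}
Let $n\ge4$, let Assumption~\ref{as:unit} hold, and let the steps have separate parameters. For either estimator, every $H$ and every $\Theta$, with $s=|\Theta|^2$,
\begin{equation}\label{eq:exact}
|\J(\Theta)-\J(0)|\le\sqrt{Q\,\Gamma(s)}\;\Pi_Q,\qquad \Gamma(s)=\frac{e^s-1-s}n+\frac s{n+Q-1}.
\end{equation}
Consequently \eqref{eq:cert} holds for $\rho\le\rho_\perp$, where $\rho_\perp^2$ is the positive root of
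\begin{equation}\label{eq:root}
\frac{e^s-1-s}s=\frac{n(n-1)}{Q(n+Q-1)} .
\end{equation}
For the value-function estimator, no smaller factor in \eqref{eq:exact} and no larger radius is valid for all horizons.
\end{thm}

\begin{proof}
\emph{Step 1: one transition.} For $|v|^2=y$ and a standard Gaussian $\xi$, put $N=e^{\ip v\xi-y/2}-1-\ip v\xi$ and
\[
X(y)=-\E\frac{N\ip v\xi}{|\xi|^2},\qquad Z(y)=\E\frac{N^2}{|\xi|^2},\qquad h(y)=\frac{e^y-1-y}n .
\]
Writing $|\xi|^{-2}=\frac12\int_0^\infty e^{-\lambda|\xi|^2/2}d\lambda$ and $u=1/(1+\lambda)$ gives
\[
\E[f(\xi)/|\xi|^2]=\tfrac12\int_0^1u^{n/2-2}\,\E f(\sqrt u\,\xi)\,du .
\]
With $w=(1-u)/2$, we obtain $X(y)=\frac y2\int_0^1u^{n/2-1}(1-e^{-wy})\,du$. Hence $0\le X'(y)\le2y/(n(n+2))$. Both $X$ and $h-2X$ are therefore nonnegative and nondecreasing.

We next show that $Z\le h$. The same formula gives
\[
Z(y)=\tfrac12\int_0^1u^{n/2-2}\big[e^{(2u-1)y}-2(1+uy)e^{-wy}+1+uy\big]du .
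\]
The bracket equals $\sum_{j\ge2}c_j(u)y^j/j!$, where $c_j(u)=(2u-1)^j-2(-w)^j-2ju(-w)^{j-1}$. For $a\in[0,1]$,
\[
\int_a^1c_j(u)\,du=\int_a^1(2u-1)^jdu+\Big(\frac{a-1}2\Big)^j\Big(4a+\frac{2(1-a)}{j+1}\Big).
\]
Each term on the right is largest at $j=2$. For $n\ge4$ the weight $u^{n/2-2}$ is nondecreasing, so it is a mixture of indicators of intervals $[a,1]$. Thus
\[
\tfrac12\int_0^1u^{n/2-2}c_j\,du\le\tfrac12\int_0^1u^{n/2-2}c_2\,du=\frac{n^2-2n+4}{n(n^2-4)}\le\frac1n ,
\]
which proves $Z\le h$.

\emph{Step 2: the whole trajectory.} Let $s_k$ be the squared norm of $\Theta$ restricted to the $k$th subspace. Then $|v_k|^2\le s_k$ and $\sum_ks_k\le s$. Put
\[
\alpha=\frac{Q-1}{n+Q-1},\qquad U_k=L_k-L_{k-1}-\alpha\ip{v_k}{\xi_k},\qquad \mathcal D=\sum_k\E\frac{U_k^2}{|\xi_k|^2}.
\]
With $L=L_{k-1}$ and $y=|v_k|^2$, we have $U_k=(L-\alpha)\ip{v_k}{\xi_k}+LN$. By Step 1,
\[
\E_{k-1}\frac{U_k^2}{|\xi_k|^2}\le(L-\alpha)^2\frac yn+L^2\big(h(y)-2X(y)\big)+2\alpha LX(y).
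\]
The right side increases with $y$, so we may replace $y$ by $s_k$. Also $\E L=1$ and $\alpha\le1\le\E L^2\le e^{s_1+\dots+s_{k-1}}$. Its expectation is therefore at most
$[e^{s_1+\dots+s_{k-1}}(e^{s_k}-1)-(2\alpha-\alpha^2)s_k]/n$.
Summing over $k$,
\begin{equation}\label{eq:D}
\mathcal D\le\frac{e^s-1-s+(1-\alpha)^2s}n=\Gamma(s)-\frac{(Q-1)s}{(n+Q-1)^2}.
\end{equation}
Summation by parts in \eqref{eq:J} gives
\begin{equation}\label{eq:split}
\J(\Theta)-\J(0)=\alpha\ip g\Theta+\sum_k\E[W_kU_k],
\end{equation}
and orthogonality gives $|G|^2=\sum_kW_k^2|\xi_k|^2$. For the value-function estimator, both identities hold with $V_k$ in place of $W_k$. Hence
\[
|\J(\Theta)-\J(0)|\le\alpha\sqrt s\,|g|+\sqrt{\mathcal D}\,\|G\|_2 .
\]
Since $Q\Pi_Q^2=(Q-1)|g|^2+\|G\|_2^2$, Cauchy--Schwarz and \eqref{eq:D} give \eqref{eq:exact}. Finally, $Q\Gamma(s)\le s$ exactly when $s\le\rho_\perp^2$.

\emph{Step 3: optimality.} Fix $s>0$. Take deterministic orthonormal features and let $v_k=v$ for all $k$, where $|v|^2=y=s/H$. Choose $V_k=-U_k/|\xi_k|^2$, so that $\|G\|_2^2=\mathcal D$. Let $H\to\infty$. Since $X(y),Z(y)=O(y^2)$ and $\E L_k^2=e^{ky}$, \eqref{eq:D} becomes an equality in the limit. By symmetry about the axis $v$,
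\[
g=-\Big(\frac{1-\alpha}n-\frac{X(y)}y\Big)\Theta=-\Big(\frac1{n+Q-1}+o(1)\Big)\Theta .
\]
Substitution shows that $Q\Pi_Q^2\to\Gamma(s)$ and, by \eqref{eq:split}, that $\J(0)-\J(\Theta)\to\Gamma(s)$. So \eqref{eq:exact} is an equality in the limit. For each $H$, approximate $V_k$ by bounded functions of $x_k$, in the norm $\|V_k\xi_k\|_2$, as in the proof of Theorem~\ref{thm:main}. These are the value functions of the rewards $r_k=V_k-\E_kV_{k+1}$, with $V_{H+1}=0$.
\end{proof}

In summary, the particles add the margin \eqref{eq:margin} to the gradient norm. No reward can make this margin small without also making the linearization error small. A planner with many rollouts should therefore average squared norms over small batches. Pooling all rollouts into one gradient shrinks the certified radius.

\section{Numerical results}
We evaluate the bounds for the state dimensions of the two tasks in \cite{drpets}, where $Q=10$. No simulations are involved. The bounds are worst cases over all models and rewards, and we do not claim that trained networks attain them.

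\subsection{Example: Pendulum task}
With angle and angular velocity as the state, $n=2$ and $\rho^*=0$. A Gaussian model of the cosine, sine and angular velocity has $n=3$. Its certified radius is positive and has order $Q^{-1}H^{-5/4}$. We have not computed the constant.

\subsection{Example: Cartpole task}
Here $n=4$. With shared parameters, the certified radius has order $Q^{-1}H^{-\sqrt3/2}$. With separate parameters, \eqref{eq:root} gives the values below at every horizon. They are in units of the predicted noise and are rounded down.
\[
\begin{array}{c|cccc}
Q&1&2&10&100\\\hline
\rho_\perp&1.52&1.18&0.41&0.048
\end{array}
\]

\appendix
\subsection{Special cases: $Q=\infty$, $n\le2$ and $\rho=\infty$}
In each example $\phi\equiv1$, $x_1=\xi_1$, and only $r_1$ is nonzero, so the example applies at every horizon. If $r_1\ge0$ is even and supported in $\{|\xi_1|\le\frac12\}$, then $g=0$. As in the proof of Theorem~\ref{thm:lower},
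\begin{equation}\label{eq:ball}
\J(0)-\J(\Theta)\ge\big(1-e^{-3|\Theta|^2/8}\big)\E r_1 .
\end{equation}

When $Q=\infty$, the penalty is $|g|=0$. Taking $r_1=\mathbf 1\{|\xi_1|\le\frac12\}$ shows that the exact gradient certifies no positive radius in any dimension.

When $n\le2$, take $r_1=|\xi_1|^{-2}\mathbf 1\{a\le|\xi_1|\le\frac12\}$. Then $\sigma^2=\E r_1\to\infty$ as $a\to0$. By \eqref{eq:ball}, the ratio of the loss to $\Pi_Q$ is unbounded for every $\Theta\ne0$. Thus $\rho^*=0$, even if the penalty is multiplied by a constant.

Finally, let $e$ be a unit vector, $r_1=-\mathbf 1\{\ip e{\xi_1}\ge\delta\}$ and $\Theta=\delta e$. As $\delta\to\infty$ the loss tends to $\frac12$, while $\Pi_Q\le\|r_1\xi_1\|_2$ decays faster than any power of $\delta$. Hence $\rho^*<\infty$. Applying this perturbation with probability $\epsilon^2/\delta^2$ violates \eqref{eq:cert} for any fixed $\epsilon>0$ and large $\delta$. The cap $\rho$ in Problem~\ref{prob} therefore cannot be removed.

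\begin{thebibliography}{99}
\bibitem{chua} K.~Chua, R.~Calandra, R.~McAllister, and S.~Levine, ``Deep reinforcement learning in a handful of trials using probabilistic dynamics models,'' in \emph{NeurIPS}, 2018.
\bibitem{drpets} H.~Jesawada, A.~Acernese, G.~Russo, and C.~Del Vecchio, ``DR-PETS: Learning-based control with planning in adversarial environments,'' arXiv:2503.20660, 2025.
\bibitem{gao} R.~Gao, X.~Chen, and A.~J. Kleywegt, ``Wasserstein distributionally robust optimization and variation regularization,'' \emph{Operations Research}, vol.~72, 2024.
\bibitem{bartl} D.~Bartl, S.~Drapeau, J.~Ob{\l}\'oj, and J.~Wiesel, ``Sensitivity analysis of Wasserstein distributionally robust optimization problems,'' \emph{Proc. R. Soc. A}, vol.~477, 2021.
\bibitem{derman} E.~Derman and S.~Mannor, ``Distributional robustness and regularization in reinforcement learning,'' arXiv:2003.02894, 2020.
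\bibitem{neufeld} A.~Neufeld and J.~Sester, ``Bounding the difference between the values of robust and non-robust Markov decision problems,'' arXiv:2308.05520, 2023.
\bibitem{lam} H.~Lam, ``Robust sensitivity analysis for stochastic systems,'' \emph{Math. Oper. Res.}, vol.~41, 2016.
\bibitem{duchi} J.~Duchi and H.~Namkoong, ``Variance-based regularization with convex objectives,'' \emph{J. Mach. Learn. Res.}, vol.~20, 2019.
\bibitem{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{ICLR}, 2021.
\bibitem{novack} Z.~Novack \emph{et al.}, ``Disentangling the mechanisms behind implicit regularization in SGD,'' arXiv:2211.15853, 2022.
\bibitem{tan} G.~Tan, A.~Gasc\'on, S.~Meiklejohn, and M.~Raykova, ``Certification of machine learning models via directional sharpness,'' arXiv:2606.25004, 2026.
\bibitem{preiss} J.~A. Preiss, S.~M.~R. Arnold, C.-Y. Wei, and M.~Kloft, ``Analyzing the variance of policy gradient estimators for the linear-quadratic regulator,'' arXiv:1910.01249, 2019.
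\bibitem{han} H.~Han and H.~Yang, ``Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator,'' arXiv:2602.01460, 2026.
\bibitem{burkholder} D.~L. Burkholder, ``Boundary value problems and sharp inequalities for martingale transforms,'' \emph{Ann. Probab.}, vol.~12, 1984.
\bibitem{kaczmarz} S.~Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,'' \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol.~35, 1937.
\bibitem{stein} C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.
\end{thebibliography}

\end{document}
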